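# The Number of Parallel Simulations Needed to Optimize a Long-Run Average Cost

Claude

*Autonomous unpublished manuscript*

We determine what $k$ parallel simulations of a parameterized Markov process can achieve when the process is only known to be ergodic, in the sense of weak convergence, at each fixed parameter value. The simulations are independent, run forever without restarts, and may change parameters at every step. For algorithms that read only the simulated costs, as simultaneous perturbation algorithms do, we prove that $k$ simulations are worth exactly $k$ noise-free evaluations of the average cost. That is, the two minimax risks coincide for every compact class of average costs and every continuous loss. For finite classes the identity persists under geometric ergodicity. Hence no such algorithm, whatever $k$ is, converges for all smooth strongly convex average costs.

We also give two ways around this barrier. Under geometric ergodicity, a randomized algorithm with four simulations minimizes every quadratic average cost in any dimension $N$, whereas ergodicity alone requires at least $N$ simulations. If states can be read, and cost averages converge uniformly over parameters and bounded sets of initial states, then two simulations minimize every continuous average cost with probability one, and one simulation does not.

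Categories and Subject Descriptors: I.6.1 [**Simulation and Modeling**]: Simulation Theory; G.3 [**Probability and Statistics**]: Markov Processes

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Simulation optimization, simultaneous perturbation, long-run average cost, minimax risk, oracle complexity

## 1. INTRODUCTION

Gradient-free methods for steady-state optimization are commonly compared by the number of simulations they run in parallel. For an $N$-dimensional parameter, finite differences use $N+1$ for the gradient (Kiefer and Wolfowitz [1952]) and order $N^2$ for the Hessian (Fabian [1971]). Simultaneous perturbation stochastic approximation (SPSA) lowers these counts to two and four (Spall [1992, 2000]). Bhatnagar et al. [2001] adapt SPSA to long-run average costs by perturbing simulations that are never restarted. Bhatnagar [2005] proposes Newton-type algorithms of this kind with four, three, two and one simulation(s). For later Newton-type schemes, see Bhatnagar and Prashanth [2015] and Pachal et al. [2026].

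Part of the appeal of this approach is that it asks little of the model. In Bhatnagar [2005], the only condition on the dynamics is ergodicity at each fixed parameter value. General convergence theorems for controlled Markov noise assume more, such as a common Lyapunov function or tightness along the run (Benveniste et al. [1990]; Andrieu et al. [2005]; Borkar [2006]). Recent gradient-free complexity bounds assume a finite mixing time (Prokhorov et al. [2026]).

It is known that switching among ergodic kernels can destroy ergodicity (Roberts and Rosenthal [2007]). Such examples defeat particular schemes. They leave open whether longer holding times, randomization, or a few more simulations would succeed. The closest results about all algorithms concern a single agent learning without resets. Lattimore and Hutter [2011] prove impossibility by diagonalization for very broad classes of environments, while Even-Dar et al. [2005] and Ryabko and Hutter [2008] give positive results under recoverability conditions. Oracle complexity, for its part, counts function evaluations (Nemirovski and Yudin [1983]; Xia and Yuan [2026]). One simulation can visit infinitely many parameter values, so it is not evident that this theory says anything about the number of simulations.

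In this article, we show that under ergodicity alone the two counts are the same for algorithms that read only costs. Theorem 3.1 equates the minimax risk of $k$ simulations with that of $k$ exact, adaptively chosen evaluations, for every compact class of average costs. It covers randomized algorithms and arbitrary schedules. To our knowledge, no such characterization was available. The construction also shows that the convergence theorems of Bhatnagar [2005] need an additional hypothesis (Remark 4.1).

We then identify conditions under which a few simulations do suffice. Under geometric ergodicity, simulations can be made to check one another, and $p+2$ of them minimize any polynomial average cost of degree $p$ (Theorem 3.2). With observed states and locally uniform convergence of averages, the number needed for continuous average costs is exactly two (Theorems 3.3 and 3.4).

Section 2 sets up the problem. Section 3 presents the algorithms and states the main results. Section 4 applies Theorem 3.1 to three classes of costs. The theorems are proved in the Appendix.

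## 2. MODEL AND ALGORITHMS

### 2.1 Procedures Based on Exact Evaluations

Let $C\subset\mathbb R^N$ be a compact box with nonempty interior. Let $\mathcal J$ be a set of continuous functions $C\to[0,1]$ that is compact in the supremum norm. Let $\ell:C\times\mathcal J\to[0,\infty)$ be a continuous loss, for instance $\ell(\theta,J)=J(\theta)-\min J$.

A deterministic *$k$-evaluation procedure* consists of Borel maps $\varphi_j:[0,1]^{j-1}\to C$, $j=1,\dots,k+1$, where $\varphi_1$ is a constant. It computes

$$\theta_j=\varphi_j(J(\theta_1),\dots,J(\theta_{j-1}))$$

and outputs $\theta_{k+1}$. We call it *continuous* if all the $\varphi_j$ are continuous. In a randomized procedure the maps also depend on an independent seed. The minimax risk over randomized procedures is

$$\mathsf E_k=\inf\ \sup_{J\in\mathcal J}E[\ell(\theta_{k+1},J)].\tag{1}$$

### 2.2 Algorithms Based on Parallel Simulations

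A *model* consists of a closed set $S\subset\mathbb R^d$, a starting state $x_0$, a transition kernel $P_\theta(x,\cdot)$ that is Borel in $(x,\theta)\in S\times C$, and a continuous cost $h:S\to[0,1]$. It is *Feller* if the kernel is weakly continuous in $(x,\theta)$.

A *$k$-simulation algorithm* runs processes $X^1,\dots,X^k$ from $x_0$. At each time $n\ge0$ it chooses parameters $\theta^1(n),\dots,\theta^k(n)\in C$ and a recommendation $\hat\theta(n)\in C$. The states $X^i_{n+1}$ are then drawn independently from $P_{\theta^i(n)}(X^i_n,\cdot)$. States are never reset or copied.

The algorithm is *cost-based* if its choices are Borel functions of a random seed and the costs $h(X^i_m)$, $m\le n$. It is *state-based* if it may also use the states $X^i_m$. The multi-timescale SPSA algorithms cited above are cost-based.

### 2.3 Assumptions and Problem Formulation

Each assumption below concerns the process run at a fixed $\theta$.

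*Assumption (A).* For each $\theta$ there is an invariant law $\pi_\theta$. From every initial state, $X_n$ converges in distribution to $\pi_\theta$, and the time average of each bounded continuous function converges almost surely to its $\pi_\theta$-integral. The average cost $J(\theta)=\int h\,d\pi_\theta$ is continuous.

*Assumption (B).* As $L\to\infty$,

$$E_x\Big|\frac1L\sum_{n=1}^Lh(X_n)-J(\theta)\Big|\to0$$

uniformly over $\theta\in C$ and over $x$ in any bounded set.

*Assumption (C).* For each $\theta$ there are $\rho<1$ and a finite, $\pi_\theta$-integrable function $V$ such that $\|P^n_\theta(x,\cdot)-\pi_\theta\|_{TV}\le V(x)\rho^n$ for all $x$ and $n$.

*Assumption (D).* The convergence in (B) is uniform over all of $C\times S$.

Assumption (A) is what we mean by ergodicity, and it is always in force. Assumption (C) is geometric ergodicity. Our aim is to find

$$\mathsf S_k=\inf\ \sup\ E\Big[\limsup_{n\to\infty}\ell(\hat\theta(n),J)\Big],\tag{2}$$

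where the infimum is over cost-based $k$-simulation algorithms and the supremum is over models that satisfy (A) with $J\in\mathcal J$.

## 3. ALGORITHMS AND MAIN RESULTS

### 3.1 The Nested $k$-Simulation Algorithm

Fix a continuous procedure and a tolerance $\delta>0$. Let $Z^j(n)$ be the average of $h(X^j_1),\dots,h(X^j_n)$, with $Z^j(0)=0$. Put $T^j(n)=\varphi_j(Z^1(n),\dots,Z^{j-1}(n))$. Start with $\theta^j(0)=T^j(0)$, and set

$$\theta^j(n)=\begin{cases}T^j(n),&\|T^j(n)-\theta^j(n-1)\|>\delta,\\ \theta^j(n-1),&\text{otherwise,}\end{cases}\qquad\hat\theta(n)=T^{k+1}(n).\tag{3}$$

Each simulation is disturbed only by those of lower index, as in the finite injury method of computability theory (Soare [1987]). In the limit, each delivers a single value of $J$. Our main result is that no cost-based algorithm does better.

**THEOREM 3.1.** *For every $k\ge1$, every compact class $\mathcal J$ and every continuous loss $\ell$,*

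$$\mathsf S_k=\mathsf E_k.$$

*This value is approached by applying (3) to a procedure drawn at random from a finite list. It is unchanged if the supremum in (2) is restricted to Feller models in $\mathbb R^{N+2}$ that satisfy (A) and (B). If $\mathcal J$ is finite, these models may be required to satisfy (C) as well.*

*Remark 3.1.* The hard models have a warm-up phase in which the costs do not depend on $J$. A simulation leaves this phase only when its parameter has been held fixed through a whole stage of a prescribed schedule. The costs in each stage are chosen to provoke as many simulations as possible into changing their parameters.

The main difficulty is that a simulation sees neither the algorithm's seed nor the other simulations. We handle this by releasing only finitely many bits about $J$ at the end of a stage. Every value of those bits could have been tried in advance. Their release is therefore unlikely to move a simulation that has stayed put, and with high probability every simulation that learns about $J$ remains at one parameter forever.

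*Remark 3.2.* For infinite classes, our hard models converge weakly but not in total variation. The next theorem and Corollary 4.1 together show that finiteness cannot be dropped from the last assertion of Theorem 3.1.

### 3.2 A Four-Simulation Algorithm for Quadratic Costs

Suppose $J$ is a polynomial of degree at most $p$, where $p\ge1$ is known. We use simulations $0,1,\dots,p+1$, hence four when $p=2$. Let $B$ be the unit ball. After an affine change of variables, we may assume $2B\subset C$.

Simulation 0 is held forever at a point $A$ drawn uniformly from $B$. The others work in rounds. At the start of a round, draw a uniform unit vector $e$ and independent numbers $\tau_1,\dots,\tau_{p+1}$ with density $N|\tau|^{N-1}/2$ on $[-1,1]$. Simulation $j$ is held at $A+\tau_je$ throughout the round. Given $A$, this point is uniform on $A+B$. Put $\tau_0=0$.

Let $n_0=0$, and for $l\ge1$ let $n_l=2^{l^2}$ and $\epsilon_l=n_l^{-1/4}$. Let $Y^j_l$ be the average of $h(X^j_n)$ over $n_{l-1}<n\le n_l$. The *check* at time $n_l$ passes if some univariate polynomial $g$ of degree at most $p$ satisfies

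$$|g(\tau_j)-Y^j_l|\le\epsilon_l,\qquad j=0,\dots,p+1.\tag{4}$$

If the check fails, the round continues. If it passes, record the pair $(A+\tau_1e,\,Y^1_l)$ and start a new round.

Let $\hat J_n$ be the least squares polynomial of degree at most $p$ fitted to the records available at time $n$, taken to be zero until the fit is unique. Recommend its lexicographically first minimizer over $C$.

**THEOREM 3.2.** *Suppose (A) and (C) hold and $J$ is a polynomial of degree at most $p$. Then this cost-based $(p+2)$-simulation algorithm satisfies, with probability one, $\hat J_n\to J$ coefficientwise and $J(\hat\theta(n))\to\min_CJ$.*

*Remark 3.3.* No single perturbed simulation can locate $A$ accurately. A false report is therefore unlikely to be consistent with the value at $A$. The design borrows three ideas from complexity theory: provers that cannot communicate (Ben-Or et al. [1988]), hiding a point on a random line (Beaver and Feigenbaum [1990]), and checking a polynomial at a secret point (see, for instance, Cormode et al. [2011]).

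### 3.3 A Two-Simulation Algorithm That Reads States

Fix $\vartheta_0\in C$ and a dense sequence $\vartheta_1,\vartheta_2,\dots$ in $C$. Simulation 0 is held at $\vartheta_0$ forever. Let $R(0)=0$. Let $R(n)$ be the least integer $R\ge R(n-1)$ such that at least half of $X^0_1,\dots,X^0_n$ have norm at most $R$.

A *trial of length $r$ at $\vartheta$* uses simulation 1 in two steps:

1. Run it at $\vartheta_0$ until $\|X^1_n\|\le R(n)+1$.
2. Run it at $\vartheta$ for $r$ transitions and return the average of these $r$ costs.

In round $r=1,2,\dots$, perform $r$ trials of length $r$ at each of $\vartheta_1,\dots,\vartheta_r$. Recommend the point with the smallest mean result in the last completed round, or $\vartheta_0$ before there is one.

**THEOREM 3.3.** *Under (A) and (B), this state-based algorithm satisfies $J(\hat\theta(n))\to\min_CJ$ with probability one. Under (A) and (D), the same holds with simulation 0 and step 1 omitted, so that one cost-based simulation suffices.*

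### 3.4 One Simulation

Simulation 0 above serves only to locate a bounded set to which the process returns. It cannot be dispensed with.

**THEOREM 3.4.** *For every state-based one-simulation algorithm, there is a Feller model satisfying (A) and (B), with smooth $J$, on which $J(\hat\theta(n))\to\min_CJ$ fails with positive probability.*

## 4. EXAMPLES

By Theorem 3.1, bounds on the number of simulations follow from calculations that involve no dynamics. We give three, with $C=[-1,1]^N$. The evaluation bounds use standard devices of oracle complexity (Nemirovski and Yudin [1983]; Carmon et al. [2020]).

### 4.1 Quadratic Costs

**COROLLARY 4.1.** *Let $\mathcal J$ consist of the functions $J_a(\theta)=\|\theta-a\|^2/(4N)$ with $\|a\|=1$, and let $\ell(\theta,J_a)=\|\theta-a\|^2$. Then $\mathsf S_k=1-k/N$ for $k\le N$.*

**PROOF.** An evaluation at $\theta$ reveals exactly $\theta^Ta$. We may therefore assume that a procedure learns $u_1^Ta,\dots,u_k^Ta$ for adaptively chosen orthonormal vectors $u_j$.

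Let $a$ be uniform on the unit sphere. Given $j$ answers, its remaining component is uniform on a centered sphere in a subspace of dimension $N-j$. The next answer multiplies the expected squared radius by $1-1/(N-j)$. Hence $\mathsf E_k\ge1-k/N$. Projecting $a$ on $k$ uniformly random orthonormal vectors attains this risk for every $a$. □

Thus, for $N=50$, four simulations reduce the worst-case risk from 1 to 0.92 under ergodicity alone. Under geometric ergodicity, Theorem 3.2 reduces it to zero.

### 4.2 Unimodal Costs

**COROLLARY 4.2.** *Let $k\le N/4$. For every cost-based $k$-simulation algorithm there is a Feller model satisfying (A)–(C), whose average cost is smooth and has a single Kuhn–Tucker point $\theta^*$, such that*

$$P\big(\limsup_n\|\hat\theta(n)-\theta^*\|\le1/2\big)\le3e^{-N/8}.$$

**PROOF.** Let $\psi:\mathbb R\to[0,1]$ be smooth and nondecreasing, and vanish exactly on $(-\infty,0]$. For $s\in\{-1,1\}^N$, put

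$$J_s(\theta)=1-\frac1{2N}\sum_{i=1}^N(1+s_i\theta_i)\prod_{j<i}\psi(s_j\theta_j).$$

If $i$ is the first index with $s_i\theta_i<1$, the derivative with respect to $s_i\theta_i$ is negative. So $s$ is the only Kuhn–Tucker point.

Let $s$ be uniform. An evaluation can be answered by exposing $s_1,s_2,\dots$ up to the first $j$ with $s_j\theta_j\le0$. Treat the output as one more query. Regard the sign of $\theta_j$ (positive if $\theta_j=0$) as a guess of each newly exposed $s_j$. These guesses are wrong independently with probability $1/2$, and each query contains at most one wrong guess.

An output at distance less than 1 from $s$ therefore requires at most $k$ wrong guesses out of $N$. By Hoeffding's inequality, this has probability at most $e^{-N/8}$. So $\mathsf E_k\ge1-e^{-N/8}$ for $\ell=\min(1,\|\theta-s\|)$. Theorem 3.1 gives a model with $E[\limsup\ell]\ge1-\frac32e^{-N/8}$. Apply Markov's inequality to $1-\limsup\ell$. □

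### 4.3 Strongly Convex Costs

**COROLLARY 4.3.** *Given $N$, $k$ and $\beta>0$, there is $\eta>0$ with the following property. For every cost-based $k$-simulation algorithm there is a Feller model satisfying (A)–(C), whose average cost is smooth and strongly convex with condition number at most 3 and minimizer $\theta^*$, such that*

$$P\big(\limsup_n\|\hat\theta(n)-\theta^*\|\le\eta\big)\le\beta.$$

**PROOF.** Let $\omega$ be smooth, equal to 1 on $\frac12B$, and zero outside $B$. Take an integer $q\ge3(k+1)/\beta$. Choose distinct vectors $a_1,\dots,a_q$ of norm at most $1/4$, so small that each function $\omega(x)a_i^Tx$ has Hessian of norm at most $1/2$. Choose $0<\lambda\le1/4$ with $2\lambda<\min_{i\ne j}\|a_i-a_j\|$.

For $s\in\{1,\dots,q\}^{k+1}$, put $c_0=0$, $c_j=c_{j-1}+\lambda^{j-1}a_{s_j}$, and

$$F_s(\theta)=\frac{\|\theta\|^2}2-\sum_{j=1}^{k+1}\lambda^{j-1}a_{s_j}^T(\theta-c_{j-1})\,\omega\Big(\frac{\theta-c_{j-1}}{\lambda^{j-1}}\Big).$$

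The terms after the $j$th vanish outside $B_j=c_j+\lambda^jB$, and the first $j$ terms are affine on $B_j$. Hence the Hessian lies between $I/2$ and $3I/2$, and the minimizer is $c_{k+1}$. Map all the $F_s$ into $[0,1]$ by one increasing affine function.

Let $s$ be uniform, and treat the output as query $k+1$. Suppose query $j$ is answered using only the first $j$ terms of the sum. Then query $j$ is independent of $s_j$. Given $s_1,\dots,s_{j-1}$, the $q$ possible balls $B_j$ are disjoint, so the query lies in $B_j$ with probability at most $1/q$. If this happens for no $j$, all answers were exact and the output misses $B_{k+1}$.

Thus $\mathsf E_k\ge1-\beta/3$ for $\ell=\min(1,\|\theta-c_{k+1}\|/\lambda^{k+1})$. Conclude as in Corollary 4.2, with $\eta=\lambda^{k+1}/2$. □

*Remark 4.1.* Theorems 3.1–3.4 of Bhatnagar [2005] allow the perturbation sizes $\delta_1,\delta_2$ to depend on the model. However, one model defeats all small sizes. Take Version II of the construction in Section A.1, on a box slightly larger than $C$. Let $J$ be a multiple of $\|\theta\|^2$ and $\mathcal J=\{0,J\}$. Let all free table entries be zero, let $r_m=1/m$, and give stage $m$ a length of $mL$, where $L$ is the epoch length of those algorithms.

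While all simulations are free, the costs vanish and the iterate does not change. With Bernoulli perturbations, each new epoch moves every simulation by at least $2\delta_1$ with conditional probability at least some $c>0$. All simulations therefore remain free after stage $m$ with positive conditional probability, which is at least $1-(1-c)^m$ once $r_m\le2\delta_1$. So the iterate stays at its initial value forever with positive probability. Those theorems thus do not hold under their stated hypotheses alone. We make no claim about the particular queueing network studied there.

**Table I. Simulations Needed for Almost Sure Convergence to the Minimum**

| Observations | Assumptions | Average costs | Number |
|---|---|---|---|
| Costs | (A), (B), (C) | Smooth, strongly convex | No finite number |
| Costs | (A), (B) | Quadratic | At least $N$ |
| Costs | (A), (C) | Quadratic | At most 4 |
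| States | (A), (B) | Continuous | Exactly 2 |
| Costs | (A), (D) | Continuous | 1 |

Table I collects the results, which concern limits and give no rates. We leave open whether three simulations suffice for quadratics under (C). We also leave open whether the identity of Theorem 3.1 holds under (C) for classes defined only by bounds on derivatives.

## APPENDIX

We begin with an observation that is used several times.

**LEMMA A.1.** *Suppose a property of trajectories holds almost surely for each fixed parameter and each initial state. Then, almost surely, for every $t$, it holds for the trajectory after time $t$ of any simulation whose parameter is constant from $t$ onward.*

**PROOF.** Realize the transitions as $X_{n+1}=\Phi(X_n,\theta(n),\xi_n)$ with independent uniform variables $\xi_n$. For fixed $t$, start a second process at $X_t$, keep its parameter at $\theta(t)$, and drive it with $\xi_t,\xi_{t+1},\dots$. Conditionally on the past, it is a fixed-parameter chain. It agrees with the simulation on the event in question, and there are countably many $t$. □

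### A.1 Proof of Theorem 3.1

For a probability measure $\mu$ on $\mathcal J$, let $b(\mu)$ be the infimum of the $\mu$-averaged risk over $k$-evaluation procedures. Put $b=\sup_\mu b(\mu)$. Clearly $\mathsf E_k\ge b$.

**LEMMA A.2.** *We have $\mathsf E_k\le b$ and $\mathsf S_k\le b$.*

**PROOF.** Fix $\mu$. By conditioning on the seed, $b(\mu)$ is an infimum over deterministic procedures. Given one, apply the theorems of Lusin and Tietze to each $\varphi_j$, under the law of its arguments. This yields a continuous procedure with the same output outside a set of arbitrarily small $\mu$-measure. So $b(\mu)$ is an infimum over continuous procedures.

The loss of a continuous procedure is a continuous function on $\mathcal J$. Let $\mathcal K$ be the convex hull of these functions, and let $\eta>0$. Suppose $\mathcal K$ misses the open convex set $\{f:\max f<b+\eta\}$. The Hahn–Banach and Riesz theorems then give a probability measure $\mu$ with $\int f\,d\mu\ge b+\eta$ for all $f\in\mathcal K$. This contradicts $b(\mu)\le b$. Hence some finite mixture of continuous procedures has worst-case risk below $b+\eta$, and $\mathsf E_k\le b$.

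Now run (3) with one of these procedures. Suppose $Z^1(n),\dots,Z^{j-1}(n)$ converge. Then $T^j(n)$ converges, so $\theta^j(n)$ changes only finitely often. Its final value $\bar\theta_j$ is within $\delta$ of $\lim T^j(n)$. By (A) and Lemma A.1, $Z^j(n)\to J(\bar\theta_j)$. By induction, almost surely,

$$\|\bar\theta_j-\varphi_j(J(\bar\theta_1),\dots,J(\bar\theta_{j-1}))\|\le\delta,\qquad j=1,\dots,k,$$

and $\hat\theta(n)\to\varphi_{k+1}(J(\bar\theta_1),\dots,J(\bar\theta_k))$.

The $\varphi_j$ and $\ell$ are uniformly continuous, and $\mathcal J$ is equicontinuous. As $\delta\to0$, the limiting loss therefore tends to the loss of the procedure, uniformly over models. Hence $\mathsf S_k\le b$. □

It remains to prove $\mathsf S_k\ge b$. Fix a cost-based algorithm, a measure $\mu$, a number $\eta>0$, and an integer $Q\ge k^2/\eta$. We construct a model $M_J$ for each $J\in\mathcal J$. Version I applies to any $\mathcal J$, and Version II to finite $\mathcal J$.

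**Stages.** Transition $n$ leads from $X_n$ to $X_{n+1}$. Given times $1=t_0<t_1<\cdots$, stage $m$ consists of the transitions $t_{m-1}\le n<t_m$. It has a tolerance $r_m>0$.

**Statuses.** Stage $m$ has a finite set $\Sigma_m$ of statuses, one of which is $*$, called *free*. Each status $s$ has a menu $D_m(s)$.

- In Version I, $\Sigma_m=\{*\}\cup\{j2^{-m}:0\le j\le2^m\}$. The menus are $D_m(*)=[0,1]$ and $D_m(s)=\{y\in[0,1]:|y-s|\le3\cdot2^{-m}\}$ for $s\ne*$.
- In Version II, $\Sigma_m=\{*\}\cup\mathcal J$. The menus are $D_m(*)=\mathcal J$ and $D_m(J')=\{J'\}$.

**Tables.** A table for stage $m$ specifies an entry $y(n,q,s)\in D_m(s)$ for each transition $n$ of the stage, each label $q\in\{1,\dots,Q\}$, and each $s\in\Sigma_m$. The stages, tolerances and tables will be the same for all $J$.

**Dynamics.** The state records the clock $n$, a label $q$, a status $s$, a binary flag, the previous parameter $\theta'$, and the current cost. The initial cost is zero. Transition 0 draws the label uniformly, sets $s=*$, raises the flag, and gives cost zero. Transition $n$ of stage $m$, with parameter $\theta$, proceeds as follows.

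1. In Version I, the new cost is $y(n,q,s)$ if $s=*$. Otherwise it is $y(n,q,s)$ clipped to the interval $[J(\theta)-2^{2-m},J(\theta)+2^{2-m}]$. In Version II, it is the function $y(n,q,s)$ evaluated at $\theta$.
2. A raised flag is lowered with probability $\min(1,\|\theta-\theta'\|/r_m)$.
3. If $n=t_m-1$, the status is updated. A free simulation whose flag is down stays free. Any other simulation receives, in Version I, the status $j2^{-m-1}$ with probability $(1-|2^{m+1}J(\theta)-j|)^+$. In Version II, it receives the status $J$. The flag is then raised.

**LEMMA A.3.** *For any stages, tolerances and tables, $M_J$ can be realized as a Feller model in $\mathbb R^{N+2}$ that satisfies (A) and (B) with average cost $J$. Version II also satisfies (C).*

**PROOF.** Write the state as (code, previous parameter, cost), where a real code represents the clock, label, status and flag. Let $h$ be the last coordinate. Each clock value has finitely many such configurations.

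Give the initial configuration and the free configurations distinct integer codes, all at least 2. In Version I, give the other configurations distinct codes of the form $1/j$, and add a code 0. In Version II, only the statuses $*$ and $J$ occur, and we give code 0 to all configurations with status $J$. From code 0, the next state is $(0,\theta,J(\theta))$. The set of codes is closed.

At an isolated code, the kernel is a finite mixture of point masses whose weights and locations are continuous. If codes $1/j$ tend to 0, their clocks tend to infinity. The next codes then also tend to 0, and the clipping makes the next cost approach $J(\theta)$. So the model is Feller.

Fix $\theta$. A process that starts in stage $m$ is no longer free after stage $m+1$. Thereafter it converges surely to the fixed point $(0,\theta,J(\theta))$, at a rate that is uniform over $\theta$ and over nonfree states. A bounded set contains only finitely many free codes. This proves (A) and (B).

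In Version II, the fixed point is reached within a finite number $T(x)$ of steps. So (C) holds with $\rho=1/2$ and $V(x)=2^{T(x)+1}$. □

**Choice of the stages.** Draw $J$ from $\mu$ and run the algorithm on $M_J$. Say that simulation $i$ *moves* at time $n$ if $\theta^i(n)\ne\theta^i(n-1)$.

Suppose the stages before $m$ have been chosen. Consider all stage-$m$ tables $y$ that start at $t_{m-1}$ and have any finite positive length. Let $w(y)\le k$ be the expected number of simulations that move at least once during $y$. Choose a table $y_m$, and with it $t_m$, such that

$$w(y_m)\ge\sup_yw(y)-\eta\,2^{-m}|\Sigma_{m+1}|^{-Q}.\tag{5}$$

The tolerance $r_m$ does not affect costs or parameters during stage $m$. We may therefore choose it afterward, so small that a move of size less than $r_m$ occurs in this stage with probability at most $\eta2^{-m}$.

Let $I_m$ be the set of simulations that do not move in stage $m$. Let $G_m$ be the event that

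- the $k$ labels are distinct,
- no move of size less than $r_l$ occurs in stage $l$, for any $l\le m$, and
- $I_1\subset I_2\subset\cdots\subset I_m$.

**PROPOSITION A.4.** *For every $m$, $P(G_m\cap\{I_m\not\subset I_{m+1}\})\le\eta2^{-m}$.*

**PROOF.** On $G_m$, the nonfree simulations in stage $m+1$ are exactly those in $I_m$. Moreover, the old and new statuses $s,s'$ of each simulation satisfy

$$D_{m+1}(s')\subset D_m(s).\tag{6}$$

This is immediate if $s=*$, and in Version II. In the remaining case, the simulation belongs to $I_{m-1}\subset I_m$, so both statuses are roundings of the same number $v=J(\theta)$. Then $|s-v|\le2^{-m}$, and every point of $D_{m+1}(s')$ is within $2^{1-m}$ of $v$. This gives (6). The same estimate shows that clipping has no effect on a member of $I_m$ until it moves.

For each map $g:\{1,\dots,Q\}\to\Sigma_{m+1}$, extend $y_m$ to a longer *stage-$m$* table $y^g$ as follows. For $t_m\le n<t_{m+1}$, let

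$$y^g(n,q,s)=y_{m+1}(n,q,g(q))$$

if this entry lies in $D_m(s)$. Otherwise use any element of $D_m(s)$. Thus $y^g$ imitates the next stage, with the new statuses guessed by $g$.

Couple the run under $y^g$ with the actual run, using the same $J$, the same seed and the same history. The two runs have the same costs and parameters during $y_m$. The number of simulations that move under $y^g$ is therefore always at least the number that move under $y_m$. By (5), it is strictly larger with probability at most

$$w(y^g)-w(y_m)\le\eta\,2^{-m}|\Sigma_{m+1}|^{-Q}.\tag{7}$$

On $G_m$ the labels are distinct, so some $g$ guesses all the new statuses correctly. By (6), the run under this $y^g$ agrees with the actual stage $m+1$ up to and including the first move by a member of $I_m$. If there is such a move, the event bounded in (7) occurs for this $g$. Summing over the $|\Sigma_{m+1}|^Q$ maps proves the claim. □

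**PROOF OF THEOREM 3.1.** Let $G=\bigcap_mG_m$. By the choices of $Q$ and $r_m$, and by Proposition A.4, $P(G)\ge1-3\eta$. On $G$, a simulation never moves after it ceases to be free. The dynamics consult $J$ only at the current parameter of a simulation that is, or is becoming, nonfree. So on $G$ the entire run uses $J$ at no more than $k$ points.

Fix $n$, and define a randomized $k$-evaluation procedure as follows. It generates the run up to time $n$ and evaluates $J$ whenever a new value is needed. In Version II it need only record that a status is nonfree, since the cost is then $J(\theta)$. It outputs $\hat\theta(n)$, unless a $(k+1)$th evaluation is required, in which case it outputs an arbitrary point. This procedure agrees with the algorithm on $G$. Hence, for every $n$,

$$\int E[\ell(\hat\theta(n),J)]\,\mu(dJ)\ge b(\mu)-3\eta\max\ell .$$

By the reverse Fatou lemma, the same bound holds for $\sup_JE[\limsup_n\ell(\hat\theta(n),J)]$ over the models $M_J$. Since the algorithm, $\mu$ and $\eta$ were arbitrary, $\mathsf S_k\ge b$, even when the models are restricted as in Lemma A.3. Lemma A.2 completes the proof. □

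### A.2 Proof of Theorem 3.2

**LEMMA A.5.** *Under (C), for each fixed $\theta$ and each initial state, $\sum_{n=1}^L(h(X_n)-J(\theta))=o(L^{3/4})$ almost surely.*

**PROOF.** In stationarity the covariances decay geometrically, so the sum has variance $O(L)$. Chebyshev's inequality and the Borel–Cantelli lemma give the claim along $L=j^3$. The gaps between these values are $O(L^{2/3})$ and $h$ is bounded, so it holds along all $L$. The event is shift invariant, and convergence in total variation transfers it to every initial state. □

It follows that $|Y^0_l-J(A)|\le\epsilon_l$ for all large $l$, almost surely. It also follows that every round ends. Indeed, in an unending round, Lemmas A.1 and A.5 show that $g(t)=J(A+te)$ would eventually satisfy (4).

Below, $\Lambda$ denotes constants that depend only on $N$, $p$ and a fixed $\gamma>0$. We use two facts about a univariate polynomial $g$ of degree at most $p$.

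**(P1)** If $|g|\le\epsilon$ at $p+1$ points of $[-1,1]$ that are pairwise at least $\sigma$ apart, then $|g|\le\Lambda\epsilon\sigma^{-p}$ on $[-1,1]$. This follows from Lagrange's formula.

**(P2)** If $|g(0)|>\gamma$, then $\{t\in[-1,1]:|g(t)|\le\epsilon\}$ has measure at most $\Lambda\epsilon^{1/p}$. This follows from (P1), since a set of measure $\lambda$ contains $p+1$ points pairwise at least $\lambda/(2p+1)$ apart.

**PROPOSITION A.6.** *For each $\gamma>0$, almost surely only finitely many records $(x,z)$ have $|z-J(x)|>\gamma$.*

**PROOF.** Fix $l$, and write $\epsilon=\epsilon_l$ and $\sigma=\epsilon^{1/(4p)}$. Let $U_j=Y^j_l-J(A+\tau_je)$ be the error of simulation $j$. Call check $l$ *bad* if it passes with $|U_0|\le\epsilon$ and $|U_1|>\gamma$. It suffices to show that the probabilities of bad checks are summable.

*Step 1: Removing feedback.* Fix one of the $2^{l-1}$ patterns of outcomes of the earlier checks. Consider the experiment in which rounds change according to this pattern, regardless of the data. It can be coupled to agree with the actual run whenever the pattern occurs. We bound the probability of a bad check in this experiment.

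Let $H$ list the parameters of simulation 1 in the earlier rounds. Given $A$, these are at most $l-1$ independent uniform points of $A+B$. The simulations are independent given all the parameters. Hence the conditional law of $U_1$, given all parameters and the other simulations, depends only on $H$ and $A+\tau_1e$.

*Step 2: What a bad check requires.* Put

$$W=(A,e,H,\tau_2,\dots,\tau_{p+1},U_2,\dots,U_{p+1}).$$

Let $g_W$ be the polynomial of degree at most $p$ with $g_W(0)=0$ and $g_W(\tau_j)=U_j$ for $j\ge2$. Except with probability $\Lambda\sigma$, these $p+1$ nodes are pairwise at least $\sigma$ apart. In that case, subtract $J(A+te)+g_W(t)$ from the polynomial in (4) and apply (P1). A bad check then implies the event

$$F=\{|U_1-g_W(\tau_1)|\le\Lambda\epsilon^{3/4},\ |U_1|>\gamma\}.$$

*Step 3: Replicating simulation 1.* Given $W$, draw $p+1$ independent copies $(\tau^{(a)},U^{(a)})$ of $(\tau_1,U_1)$. By Jensen's inequality, $P(F)^{p+1}$ is at most the probability that all copies satisfy $F$.

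The $\tau^{(a)}$ are independent of $W$ and of one another. They are pairwise at least $\sigma$ apart except with probability $\Lambda\sigma$. Set

$$\tau=\tau^{(1)},\qquad x=A+\tau e,\qquad u_a=\tau^{(a)}-\tau .$$

Let $\tilde g$ be the polynomial of degree at most $p$ with $\tilde g(u_a)=U^{(a)}$ for all $a$. Suppose the nodes are separated and all copies satisfy $F$. Applying (P1) to $\tilde g(t-\tau)-g_W(t)$ at $t=0$ gives

$$|\tilde g(-\tau)|\le\Lambda\epsilon^{1/2},\qquad|\tilde g(0)|>\gamma.\tag{8}$$

*Step 4: The position of $A$ on the line is hidden.* Given $e$, the change of variables

$$(A,\tau^{(1)},\dots,\tau^{(p+1)})\mapsto(x,u_2,\dots,u_{p+1},\tau)$$

preserves volume. So $(H,x,u,\tau)$ has a density bounded by $\Lambda^l$, the triple $(H,x,u)$ ranges over a set of volume at most $\Lambda^l$, and $|\tau|\le1$.

Copy $a$ is run at the parameter $x+u_ae$. By Step 1, the conditional law of $\tilde g$ given $(e,H,x,u,\tau)$ therefore does not depend on $\tau$. Replace the density by its upper bound and integrate first over $\tau$, using (P2). This shows that (8) has probability at most $\Lambda^l\epsilon^{1/(2p)}$.

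Collecting the bounds and summing over the patterns, the actual check $l$ is bad with probability at most

$$2^{l-1}\Big[\Lambda\epsilon_l^{1/(4p)}+\big(\Lambda\epsilon_l^{1/(4p)}+\Lambda^l\epsilon_l^{1/(2p)}\big)^{1/(p+1)}\Big].$$

This is summable because $\epsilon_l=2^{-l^2/4}$. □

**PROOF OF THEOREM 3.2.** Each round contributes exactly one record. Given $A$, the recorded points are therefore independent and uniform on $A+B$. Their normalized Gram matrix in the monomial basis converges almost surely to a nonsingular matrix. By Proposition A.6, the recorded errors tend to zero. The least squares coefficients thus converge to those of $J$. Uniform convergence on $C$ gives $J(\hat\theta(n))\to\min J$. □

### A.3 Proof of Theorem 3.3

By (A), some fixed ball eventually contains more than half of the states of simulation 0. The nondecreasing integers $R(n)$ are therefore eventually equal to a finite random value $R^*$.

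For each integer $R$, let $f_R$ be a continuous function with values in $[0,1]$ that equals 1 for $\|x\|\le R$ and 0 for $\|x\|\ge R+1$. Applying (A) to these countably many functions gives $\int f_{R^*}\,d\pi_{\vartheta_0}\ge1/2$ almost surely. If step 1 of a trial never ended, Lemma A.1 would make simulation 1 visit $\{\|x\|\le R^*+1\}$ infinitely often. This contradicts its stopping rule, so every trial ends.

Let $\kappa(r,R)$ be the supremum of the expectation in (B), with $L=r$, over $\theta\in C$ and $\|x\|\le R$. Given the past at the start of step 2, the mean result of a trial at $\vartheta_j$ is within $\kappa(r,R^*+1)$ of $J(\vartheta_j)$.

By Azuma's inequality, the average of the $r$ centered results at a given point exceeds $r^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt r/2}$. This is summable over $j\le r$ and $r\ge1$. Hence, almost surely, all estimates in round $r$ eventually have error at most $\kappa(r,R^*+1)+r^{-1/4}$, which tends to zero. Density of the $\vartheta_j$ and continuity of $J$ give the claim.

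Under (D), the same argument applies with $\kappa(r,\infty)$, and step 1 is unnecessary. □

### A.4 Proof of Theorem 3.4

Choose smooth functions $J^0,J^1,J^2:C\to[0,1]$ whose sets of minimizers are pairwise disjoint, and such that $J^1-J^0$ and $J^2-J^0$ have disjoint supports. Such functions are obtained by subtracting two disjoint bumps from a function with a unique minimizer. Suppose an algorithm succeeds almost surely on every Feller model that satisfies (A) and (B) with one of these average costs.

All models below have states (level, previous parameter, cost) in $\{0,1,2,\dots\}\times C\times[0,1]$, and start from the same state at level 1. We shall choose numbers $p_j\in(0,1)$ and $r_j>0$. The *ordinary rule* at level $j\ge1$, with parameter $\theta$ and previous parameter $\theta'$, is the following. The new cost is $J^0(\theta)$. With probability $p_j$, the level becomes 0. Otherwise it becomes $j+1$ with probability $\min(1,\|\theta-\theta'\|/r_j)$, and remains $j$ with the complementary probability.

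Suppose $p_i$ and $r_i$ have been chosen for $i<j$. For $a\in\{0,1,2\}$, let $M_{j,a}$ use the ordinary rule at levels $1,\dots,j-1$. From every other level, it goes to level $j$ with cost $J^a(\theta)$. At a fixed parameter it is absorbed at $(j,\theta,J^a(\theta))$ in a time with uniformly geometric tails. It is thus a Feller model that satisfies (A) and (B) with average cost $J^a$.

Let $\Omega_j$ be the event that level $j$ is reached without a visit to level 0. We claim that in $M_{j,0}$, almost surely on $\Omega_j$, the algorithm eventually uses a parameter different from the one with which it entered level $j$.

Otherwise, it keeps that parameter forever with positive probability. At every parameter, $J^0$ agrees with $J^1$ or with $J^2$. So for some $a\in\{1,2\}$, the runs in $M_{j,0}$ and $M_{j,a}$ can be coupled to coincide forever with positive probability. The recommendations cannot approach both sets of minimizers, which proves the claim.

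We may therefore choose $L_j$ and $r_j$ with the following property in $M_{j,0}$. Outside an event of probability $2^{-j-2}$, on $\Omega_j$ the first such change occurs within $L_j$ transitions and has size at least $r_j$. Put $p_j=2^{-j-2}/L_j$.

Finally, for $a\in\{1,2\}$, let $M_{\infty,a}$ use the ordinary rule at every level $j\ge1$. Let level 0 be absorbing, with cost $J^a(\theta)$. At a fixed parameter the level increases at most once. From level $j$, absorption thus occurs at a geometric rate of at least $\min(p_j,p_{j+1})$. This Feller model satisfies (A) and (B) with average cost $J^a$.

By comparison with $M_{j,0}$, the run in $M_{\infty,a}$ reaches level $j$ but not level $j+1$ with probability at most $2^{-j-1}$. With probability at least $1/2$, it therefore passes through every positive level and never visits level 0. On that event the runs for $a=1$ and $a=2$ coincide under the natural coupling. The algorithm cannot succeed in both, a contradiction. □
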